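# Equivalence of History and Generator ε-Machines in Spacetime

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cellular generator ε-machine is an infinite array of finite-state sites. Each site emits a random symbol and then updates deterministically from the states and symbols nearby, and different configurations must generate different distributions over futures. We show that on $\mathbb Z^d$ an observer of the symbols synchronizes to any such machine exponentially fast, however chaotic the dynamics and however weak the observations. The machine is isomorphic, by a sliding block code, to the history ε-machine of its output, and we characterize the outputs that occur. When $\mathbb Z^d$ is replaced by a finitely generated group, all machines synchronize exactly when the group has subexponential growth, and the history–generator equivalence holds exactly when the group is amenable.

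MSC codes: 37A50, 37B15, 60G35, 60K35, 43A07

## I. Introduction

Let $\mathcal P=(X_t(v))$ be a stationary random field of symbols, indexed by a time $t\in\mathbb Z$ and a site $v$ of a lattice. Its *causal state* at time $t$ is the forecast
$$\eta_t=\mathbb P\big((X_t,X_{t+1},\dots)\in\cdot\ \big|\ X_s,\ s<t\big).\tag{1}$$
These forecasts and the transitions between them make up the *history ε-machine* of the field [1]. Suppose the field is in fact produced by a hidden mechanism. Is the history machine that mechanism, or only a device for prediction?

For a single finite-state source, Travers and Crutchfield [2] gave the answer. Suppose the source is irreducible and *unifilar*, so that its next state is a function of its present state and output. If its states generate distinct futures, then it is the history machine of its output. Their proof rests on the synchronization theorems of [3,4]. Results of Löhr [5] also cover countable-state sources of finite state entropy.

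A spatially extended system has a continuum of configurations and, typically, infinite state entropy. In that generality the equivalence is false. A machine whose state is the entire future of a coin-tossing sequence is unifilar and has distinct states, yet its state is independent of the past. Finitely many states per site do not obviously prevent the same thing. Unseen information keeps arriving from far away, chaotic dynamics spreads every error, and the observations may be arbitrarily faint. One might therefore expect a threshold in the observation strength, below which the observer never catches up.

We prove that on $\mathbb Z^d$ there is no threshold, and we determine exactly which geometries share this property. Let the sites form a finitely generated group $G$, and consider local unifilar machines with probabilistically distinct configurations.

1. If $G$ has subexponential growth, the observer learns the state of each site exponentially fast, uniformly over initial configurations (Theorem 1). This fails on every group of exponential growth (Theorem 2).
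2. If $G$ is amenable, generator and history ε-machines are equivalent (Theorems 3 and 4). In particular, the output statistics determine the hidden machine up to a local recoding. This fails on every nonamenable group (Theorem 5).

No mixing, ergodicity or weak-coupling hypothesis is used. The equivalence in [2] is the case of the trivial group.

## II. Related Work

The question lies between computational mechanics, nonlinear filtering, and the theory of cellular automata on groups. We describe the nearest work in each area. The proofs can be read without this section.

### A. Synchronization and Local Causal States

A finite array can be treated as one large machine, and then [3,4] give exponential synchronization. Their constants depend on the machine, however, and are not controlled as the array grows. Recent identifiability bounds for generator ε-machines [6] likewise concern finitely many states.

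On the history side, Loomis and Crutchfield [7] construct predictive states for processes with continuous outputs. Shalizi [8] defined *local causal states* of a random field from its past light cones, and Rupe and Crutchfield [9] use them to detect coherent structures. To our knowledge, no general theorem has connected such constructions to the hidden state of a spatially extended generator. Corollary 1 says which past cones determine that state.

### B. Filtering in Infinite Dimensions

Dimension-free guarantees for filtering on lattices are known under weak-interaction assumptions [10]. Rebeschini and van Handel [11] showed that infinite-dimensional filters can undergo phase transitions as the signal-to-noise ratio varies. They also obtained positive results for translation-invariant models by entropy arguments. Their models have hidden noise, and their question is whether the filter forgets its initial condition. Ours is whether it finds the state exactly.

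Our proof of Lemma 2 is an entropy argument in their spirit. It also recalls Furstenberg's perfect filtering of zero-entropy signals [12].

Monitored quantum circuits exhibit a phase in which weak measurement leaves the state mixed for exponentially long times [13]. Theorem 1 excludes such a phase for the classical machines studied here on $\mathbb Z^d$.

### C. Cellular Automata on Groups

The Garden of Eden theorem holds on amenable groups [14], and only on those. Our nonamenable counterexample uses the linear maps constructed by Bartholdi and Kielak [15] for the converse to Myhill's half of that theorem. These maps generalize the entropy-increasing factor map of Ornstein and Weiss [16].

## III. Definitions

We now define the fields and machines, and give some examples. Logarithms are natural.

### A. Processes

Let $G$ be a finitely generated group with identity $e$, word length $|\cdot|$, distance $|u^{-1}v|$, and balls $B_n=\{v:|v|\le n\}$. The reader may keep $G=\mathbb Z^d$ in mind.

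The group has *subexponential growth* if $\log|B_n|=o(n)$, and *exponential growth* otherwise. It is *amenable* if $\inf_A|AB_n|/|A|=1$ for every $n$, where $A$ ranges over nonempty finite sets. Subexponential growth implies amenability, but not conversely.

Elements of $G$ are *sites*, and elements of $G\times\mathbb Z$ are *points*. The group acts by left translation on points, configurations and measures. A *window* is a finite set $F$ of points with times $t\ge0$. Its *shadow at speed $c$* is
$$\mathrm{Sh}_c(F)=\bigcup_{(v,t)\in F}vB_{ct}.$$

A *process* is a random field $(X_t(v))$ over a finite alphabet $\mathcal X$ whose law is invariant under $G$ and under time shifts. We write $X_F$ for its restriction to $F$, and $\mathbb H_t$ for the $\sigma$-algebra generated by the rows $X_s$, $s<t$.

### B. Cellular Machines

**Definition 1.** A *cellular machine* consists of:

- a finite set $\mathcal S$ of local states, and emission probabilities $p(x|s)$ for $x\in\mathcal X$, $s\in\mathcal S$;
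- a translation-equivariant map $\delta:\mathcal S^G\times\mathcal X^G\to\mathcal S^G$ such that $\delta(\sigma,x)(v)$ depends only on $\sigma$ and $x$ in $vB_r$, for some integer $r\ge1$;
- a nonempty, closed, translation-invariant set $\Sigma\subseteq\mathcal S^G$ such that $\delta(\sigma,x)\in\Sigma$ for every allowed pair $(\sigma,x)$.

A pair is *allowed* if $\sigma\in\Sigma$ and $p(x(v)|\sigma(v))>0$ for all $v$.

In a *run* of the machine, given the configuration $S_t$ and everything earlier, the symbols $X_t(v)$ are drawn independently from $p(\cdot|S_t(v))$. Then $S_{t+1}=\delta(S_t,X_t)$. Unifilarity is thus built in. For any $\sigma\in\mathcal S^G$, we write $\mathbb P_\sigma$ for the law of the run from $S_0=\sigma$, and $\mathbf P_\sigma$ for the law of its output.

The *parents* of $(v,t)$ are the points $(u,t-1)$ with $u\in vB_r$. A window is *closed* if it contains the parents of each of its points with $t\ge1$. On a closed window $F$, an initial configuration $\sigma$ and outputs $x\in\mathcal X^F$ determine a *trajectory* $s\in\mathcal S^F$ through the rule $\delta$. Conditioning one row at a time gives
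$$\mathbf P_\sigma(X_F=x)=\prod_{z\in F}p(x(z)|s(z)).\tag{2}$$

### C. Generator ε-Machines

A machine has *distinct configurations* if $\mathbf P_\sigma\ne\mathbf P_{\sigma'}$ for all $\sigma\ne\sigma'$ in $\Sigma$. A sufficient condition is that it have *distinct emissions*, meaning that
$$\beta_*=\max_{s\ne s'}\sum_x\sqrt{p(x|s)p(x|s')}<1 .$$

**Definition 2.** A *generator ε-machine* is a cellular machine with distinct configurations, together with a probability measure $\pi$ with support $\Sigma$ that is invariant under $G$ and under one step of the machine.

The measure $\pi$ defines a two-sided stationary run. Its output is the process *generated* by the machine.

An *isomorphism* of generator ε-machines is an equivariant homeomorphism $\theta:\Sigma\to\Sigma'$ that carries $\pi$ to $\pi'$ and satisfies
$$p'(\cdot|(\theta\sigma)(v))=p(\cdot|\sigma(v)),\qquad \theta\delta(\sigma,x)=\delta'(\theta\sigma,x)\tag{3}$$
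for all sites $v$ and allowed pairs $(\sigma,x)$. By compactness, $\theta$ and $\theta^{-1}$ are sliding block codes.

### D. History ε-Machines

For a process $\mathcal P$, let $\eta_t$ be the regular conditional distribution in Equation (1). Let $\mathcal E$ be the support of the law of $\eta_0$ in the weak topology. This is a compact, translation-invariant set of forecasts. For $\eta\in\mathcal E$, write $\eta|_F$ for its marginal on a window $F$.

**Definition 3.** The process is *finitely characterized* if the following hold.

- **(H1)** There is a speed $c$ such that, under every $\eta\in\mathcal E$, the outputs on two windows with disjoint shadows at speed $c$ are independent.
- **(H2)** For every window $F$, the set $\{\eta|_F:\eta\in\mathcal E\}$ is finite.
- **(H3)** There is a window $W$ such that any two distinct elements of $\mathcal E$ have different marginals on some translate $vW$.

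For the trivial group this says that $\mathcal E$ is finite, which is the condition used in [2].

Enlarge $W$ to contain $(e,0)$, and define
$$\mathcal S_h=\{\eta|_W:\eta\in\mathcal E\},\qquad \kappa(\eta)(v)=(v^{-1}\eta)|_W,\qquad S^h_t=\kappa(\eta_t).$$
By (H2) and (H3), $\mathcal S_h$ is finite and $\kappa$ is an equivariant homeomorphism of $\mathcal E$ onto a closed set $\Sigma_h\subseteq\mathcal S_h^G$. The law $\pi_h$ of $S_0^h$ has support $\Sigma_h$. Let $p_h(\cdot|s)$ be the marginal of $s$ at $(e,0)$.

Appendix C shows that there is a local rule $\delta_h$ with $S^h_{t+1}=\delta_h(S^h_t,X_t)$ almost surely, and that it maps allowed pairs into $\Sigma_h$.

**Definition 4.** The *history ε-machine* $M_h(\mathcal P)$ is $(\mathcal S_h,p_h,\delta_h,\Sigma_h,\pi_h)$.

### E. Examples

**Example 1. Noisily Observed Cellular Automaton.** Take any binary cellular automaton, such as Rule 110 or the Game of Life. Let each site report its state, wrongly with probability $q\in(0,\frac12)$. The emissions are distinct, with $\beta_*=2\sqrt{q(1-q)}$.

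**Example 2. Spiking Network.** Each site holds a potential in $\{0,\dots,N\}$ and fires with a probability strictly increasing in that potential. A site that fires resets to $0$. Otherwise it adds the number of neighbors that fired, up to the cap $N$. Only the spikes are observed. The emissions are again distinct, and now the outputs feed back into the dynamics.

**Example 3. Delayed Shift.** Let $G=\mathbb Z$ and $r=1$. A state is a pair of bits $(b,b')$, the output is $b'$, and
$$b_{t+1}(v)=b_t(v+1),\qquad b'_{t+1}(v)=b_t(v).$$
The emissions are not distinct, but two rows of output reveal the initial configuration. Independent fair bits $\xi_i$ give a stationary run $b_t(v)=\xi_{v+t}$, $b'_t(v)=\xi_{v+t-1}$. The past light cone $\{(v,-t):t\ge1,\ |v|\le t\}$ shows only the $\xi_i$ with $i<0$. So the light cone alone need not determine the state at its tip.

## IV. Synchronization

In this section we show that synchronization from arbitrary initial conditions is governed by the growth of $G$. No invariant measure is involved.

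### A. Subexponential Growth Implies Synchronization

**Theorem 1.** *Let $G$ have subexponential growth, and let $M$ be a cellular machine with distinct configurations. There are $\alpha<1$, integers $w_n=o(n)$, and estimators $\widehat S_n$ that depend only on the outputs in*
$$\{(v,t):0\le t<n,\ |v|\le r(n-t)+w_n\},$$
*such that, for all large $n$,*
$$\sup_{\sigma\in\Sigma}\mathbb P_\sigma\big(\widehat S_n\ne S_n(e)\big)\le\alpha^n .$$
*If the emissions are distinct, one may take $w_n=0$ and any $\alpha\in(\beta_*,1)$.*

In Example 1, the rate $\beta_*$ is the optimal rate for guessing one frozen bit from $n$ noisy readings. The exponent is therefore sharp, and no cellular automaton has a worse exponent than the identity.

The proof is a Peierls argument. A wrong trajectory disagrees with the true one on a connected set of some size $m$, and the evidence against it grows linearly in $m$. There are exponentially many connected sets, which is too many when the observations are weak. However, determinism fixes a cluster of disagreement once its earliest row is known. Subexponential growth lets us cut the cluster where that row is thin, and it then leaves only $e^{o(m)}$ choices for the row. The estimator is a tournament of pairwise likelihood tests, as in the work of Le Cam and Birgé [17].

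We measure evidence by the Bhattacharyya coefficient
$$\beta_F(\sigma,\sigma')=\sum_{x\in\mathcal X^F}\sqrt{\mathbf P_\sigma(X_F=x)\,\mathbf P_{\sigma'}(X_F=x)} .$$
The next lemma is proved in Appendix A and holds on any $G$.

**Lemma 1.** *For a machine with distinct configurations there are $L\ge1$ and $\rho\in(0,1)$ with the following property. Put*
$$a=(L-1)r,\qquad T=\{(v,t):0\le t<L,\ |v|\le a-rt\}.$$
*Let $\sigma\in\Sigma$ and $\sigma'\in\mathcal S^G$. Let $E$ be a finite set of sites $v$ such that $\sigma(v)\ne\sigma'(v)$ and $\sigma'$ agrees on $vB_a$ with some element of $\Sigma$. If a window $F$ contains $vT$ for all $v\in E$, then*
$$\beta_F(\sigma,\sigma')\le\rho^{|E|}.$$
*With distinct emissions, one may take $L=1$ and any $\rho\in(\beta_*,1)$.*

*Proof.* (Theorem 1) Put $\alpha_0=\rho^{1/L}$. We prove the bound for every $\alpha\in(\alpha_0,1)$. Set
$$\ell=\log\big(n|B_{2rn}|\big),\qquad J=\lceil\sqrt{n\ell}\,\rceil,\qquad \zeta=\ell/J .$$
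Since $\ell=o(n)$, we have $J=o(n)$ and $\zeta\to0$. Take $n$ so large that $JL\le n/2$ and $\zeta<1$. For $0\le j\le J$, define the nested regions
$$R_j=\big\{(v,t):\ J-j\le t<n-(J-j)(L-1),\ \ |v|\le r(n-t)+ja\big\}.$$
The largest, $R_J$, is the region in the theorem with $w_n=Ja$. Note that $w_n=0$ when $L=1$, and that $|R_J|\le e^\ell$. Call the points of $R_j$ at time $J-j$ its *bottom row*. The following facts are immediate from the definition.

- **(R1)** $R_j$ contains the parents of each of its points outside the bottom row.
- **(R2)** The bottom row of $R_j$ is disjoint from $R_{j-1}$.
- **(R3)** If $(v,t)\in R_{j-1}$, then $R_j$ contains $T_{v,t}=\{(vu,t+i):(u,i)\in T\}$.

*Step 1: The estimator.* Let $x$ be the observed output on $R_J$. A *candidate* is the trajectory on $R_J$ computed from $x$ and some $\sigma'\in\Sigma$ with $\mathbf P_{\sigma'}(X_{R_J}=x)>0$. Every row of a candidate is the restriction of an element of $\Sigma$, since the candidate occurs in an actual run. The true trajectory is almost surely a candidate. Each candidate determines a state at $(e,n)$, which we call its *verdict*.

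Let $s$ and $s'$ be candidates with different verdicts, and let $\Delta\subseteq R_J$ be the set where they differ. They are driven by the same outputs, so every disagreement after time $0$ has a parent in $\Delta$. Starting at $(e,n)$, step repeatedly to the first such parent in a fixed enumeration of $G$. This gives a path in $\Delta$ reaching time $0$. Let $\gamma$ be the part of the path in $R_0$. It consists of $n-JL$ consecutive points.

Call two points *adjacent* if their times differ by at most $1$ and their sites are within distance $2Lr$. Let $K_j$ be the connected component of $\Delta\cap R_j$ that contains $\gamma$. These sets increase with $j$. Some $j\in\{1,\dots,J\}$ satisfies
$$|K_{j-1}|\ge(1-\zeta)|K_j|,\tag{4}$$
since otherwise $|K_0|<e^{-\zeta J}|K_J|\le1$. Take the least such $j$ and put $K=K_j$. Say that $s$ *beats* $s'$ if
$$\prod_{z\in K}p(x(z)|s(z))>\prod_{z\in K}p(x(z)|s'(z)).$$
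The set $K$ depends only on $\Delta$, so two candidates cannot beat each other.

A *winner* is a candidate that beats every candidate with a different verdict. All winners have the same verdict. Let $\widehat S_n$ be that verdict, or an arbitrary state if there is no winner. It suffices to bound the probability that the true trajectory is not a winner.

*Step 2: Reduction to a seed.* Suppose the true trajectory $s$ fails to beat a candidate $s'$ with a different verdict. Let $j$ and $K$ be as above, and put $m=|K|$. Then $m\ge n-JL\ge n/2$. Define $h$ on $R_j$ to equal $s'$ on $K$ and $s$ elsewhere.

The hybrid $h$ obeys the update rule. Indeed, take a point of $R_j$ outside the bottom row, together with its parents. These points lie in $R_j$ by (R1), and they are pairwise adjacent. So $K$ contains either all or none of those that lie in $\Delta$. Hence $h$ agrees on all of them with $s'$, or on all of them with $s$.

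Let $D$ be the part of $K$ in the bottom row of $R_j$. Call $(j,D,h|_D)$ the *seed*. By (R2) and Equation (4),
$$|D|\le\zeta m.\tag{5}$$

Conversely, any such triple defines a random trajectory on $R_j$. Overwrite the true states on $D$ with the given values, and evolve this bottom row using the actual outputs. We call the result the *impostor* of the seed. We have just shown that $h$ is the impostor of its seed.

For any impostor $h$, define the likelihood ratio
$$\Lambda=\prod_{z\in R_j}\frac{p(X(z)|h(z))}{p(X(z)|S(z))}.$$
Call a point $(v,t)$ *exposed* if $T_{v,t}\subseteq R_j$, if $h(v,t)\ne S_t(v)$, and if $h(\cdot,t)$ agrees on $vB_a$ with an element of $\Sigma$. Let $N_t$ be the number of exposed points at time $t$, and let $N=\sum_tN_t$.

For our hybrid, every $(v,t)\in K_{j-1}$ is exposed. The first condition is (R3), and the second holds because $(v,t)\in K$. For the third, the points of $vB_a\times\{t\}$ lie in $R_j$ and are adjacent to $(v,t)$. Those in $\Delta$ are therefore in $K$, so $h=s'$ on this ball.

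Also, only the points of $K$ contribute to $\Lambda$. Thus the failure of $s$ to beat $s'$ implies that
$$\Lambda\ge1\quad\text{and}\quad N\ge(1-\zeta)m\tag{6}$$
for this seed.

*Step 3: One seed is unlikely to succeed.* Fix a nonrandom seed and the initial configuration $\sigma\in\Sigma$. The rows $S_t$ and $h(\cdot,t)$, and hence $N_t$, are determined by the outputs before time $t$.

For a time $t$ occurring in $R_j$, consider the part of $R_j$ with times in $[t,t+L)$. Shifted back to time $0$, it is a closed window $F$. By Equation (2), its contribution to $\sqrt\Lambda$ has conditional expectation $\beta_F(S_t,h(\cdot,t))$ given the earlier outputs. Here the row $h(\cdot,t)$ is extended arbitrarily to $G$. By Lemma 1, this expectation is at most $\rho^{N_t}$.

Fix a residue $i$ modulo $L$, and cut $R_j$ at the times $t\equiv i$. An initial incomplete block has conditional expectation at most $1$. Conditioning block by block gives
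$$\mathbb E_\sigma\Big[\sqrt\Lambda\ \rho^{-\sum_{t\equiv i}N_t}\Big]\le1 .$$
Some residue class contains at least $N/L$ exposed points. So Markov's inequality gives
$$\mathbb P_\sigma\big(\Lambda\ge1,\ N\ge(1-\zeta)m\big)\le L\,\alpha_0^{(1-\zeta)m}.\tag{7}$$

*Step 4: There are few seeds.* Fix $j$ and $m$, and consider a seed that can arise in Step 2. Walk around a spanning tree of $K$, starting on $\gamma$. The walk has at most $2m$ steps, each of spatial length at most $2Lr$. Its starting site has word length at most $rn\le2rm$.

List the sites of $D$ as $v_1,\dots,v_k$ in order of first visit, and put $v_0=e$. The increments $g_i=v_{i-1}^{-1}v_i$ determine $D$, and they satisfy
$$\sum_{i=1}^k|g_i|\le6Lrm .$$
By subexponential growth, $Z_\lambda=\sum_{g\in G}e^{-\lambda|g|}$ is finite for every $\lambda>0$. The number of such $k$-tuples is at most $e^{6\lambda Lrm}Z_\lambda^k$. By Equation (5), the number of seeds is therefore at most
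$$(m+1)\,e^{6\lambda Lrm}\big(|\mathcal S|Z_\lambda\big)^{\zeta m}.\tag{8}$$

*Step 5: Summation.* By Equations (6)–(8), the error probability is at most
$$JL\sum_{m\ge n-JL}(m+1)\Big[e^{6\lambda Lr}\big(|\mathcal S|Z_\lambda\big)^{\zeta}\alpha_0^{1-\zeta}\Big]^m .$$
Choose $\alpha_1\in(\alpha_0,\alpha)$, and then $\lambda>0$ with $e^{6\lambda Lr}\alpha_0<\alpha_1$. Since $\zeta\to0$, the bracket is at most $\alpha_1$ for large $n$. The whole expression is then at most $\alpha_1^{n-o(n)}$, which is eventually below $\alpha^n$. None of these bounds depends on $\sigma$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1:*

1. *For any finite set $A$ of sites and any $\xi\in(0,\frac12)$, the whole configuration on $A$ can be recovered after $O(\log(|A|/\xi))$ steps, with error probability at most $\xi$.*
2. *In any two-sided run in $\Sigma$, and for any $c>r$, the state $S_0(e)$ is almost surely a function of the outputs in the cone $\{(v,-t):t\ge1,\ |v|\le ct\}$. With distinct emissions, $c=r$ suffices.*

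*Proof.* The first statement follows from a union bound over translates of $\widehat S_n$.

For the second, use the rows from time $-2n$ to time $-n-1$ to estimate $S_{-n}$ on $B_{rn}$. This uses only points $(v,-t)$ with $t>n$ and $|v|\le rt+w_n$. These lie in the cone for large $n$. The error probability is at most $|B_{rn}|\alpha^n$, which tends to $0$. From the estimated states and the outputs in the light cone, the rule $\delta$ computes $S_0(e)$. So $S_0(e)$ is a limit in probability of functions of the outputs in the cone. ∎

Frozen independent bits show that the order $\log|A|$ cannot be improved. Example 3 shows that $c>r$ is needed in general.

### B. Exponential Growth Allows Failure of Synchronization

**Theorem 2.** *If $G$ has exponential growth, there are a cellular machine with distinct emissions and a constant $c_0>0$ with the following property. For every $n$ and every estimator $\widehat S_n$ based on all outputs before time $n$,*
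$$\sup_{\sigma\in\Sigma}\mathbb P_\sigma\big(\widehat S_n\ne S_n(e)\big)\ge c_0 .$$

*Proof.* We use two theorems of Lyons. The Cayley graph has a spanning tree rooted at $e$ whose branching number equals the growth rate $\lim|B_n|^{1/n}>1$ [18]. The critical percolation probability of a tree is the reciprocal of its branching number [19]. Hence there are $q,c_0>0$ such that, when nonroot vertices are deleted independently with probability $q$, an infinite path from $e$ survives with probability at least $2c_0$.

Let a local state be a pair $(g,b)$, where $g\in B_1$ is a pointer and $b$ is a bit, and let $\Sigma=\mathcal S^G$. Pointers never change. The new bit at $v$ is the sum modulo $2$ of the bits at the sites $u\ne v$ with $u\,g(u)=v$. A site emits its state with probability $q$, and a blank otherwise. The emissions are distinct.

Start with each pointer directed to the site's predecessor in the tree, with $g(e)=e$, and with independent fair bits. With probability at least $2c_0$, there is a tree path $e=v_0,v_1,\dots,v_n$ such that the outputs at $(v_i,n-i)$, $1\le i\le n$, are all blank.

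Condition on a pattern of blanks that admits such a path. Flipping the initial bit at $v_n$ flips the bit at $(e,n)$ and changes no output before time $n$. So every estimator errs with conditional probability at least $\frac12$. The average error over initial configurations is at least $c_0$, and hence so is the supremum. ∎

## V. Equivalence

We now turn to stationary machines. On an amenable group, the next two theorems give a one-to-one correspondence between isomorphism classes of generator ε-machines and finitely characterized processes. The third theorem shows that amenability is necessary.

### A. Generator ε-Machines are History ε-Machines

**Theorem 3.** *Let $G$ be amenable, and let $\mathcal P$ be the process generated by a generator ε-machine $M_g$. Then $\mathcal P$ is finitely characterized, and $M_h(\mathcal P)$ is isomorphic to $M_g$.*

The main step is the following lemma. For subexponential growth it is contained in Corollary 1. In view of Theorem 2, general amenable groups need another argument, one that uses the invariance of $\pi$.

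**Lemma 2.** *In the stationary run of $M_g$, the configuration $S_0$ is almost surely a function of the past output.*

*Proof.* Take $L$ and $\rho$ from Lemma 1. For a finite set $A$, put
$$A^+=AB_{Lr},\qquad f(A)=H\big(S_0|_A\ \big|\ \mathbb H_0\big).$$
Let $U=S_0|_{A^+}$ and $V=S_0|_A$. Let $Y$ be the output on the closed window $\{(v,t):0\le t<L,\ v\in AB_{(L-t)r}\}$.

Given $\mathbb H_0$ and $U$, the law of $Y$ depends only on $U$. By Lemma 1, two values of $U$ that differ at $k$ sites of $A$ give laws with Bhattacharyya coefficient at most $\rho^k$. So Claims 3 and 4 of Appendix B apply conditionally on $\mathbb H_0$, and we may average their conclusions.

By unifilarity, $S_L|_A$ is a function of $(U,Y)$. By stationarity,
$$f(A)=H\big(S_L|_A\ \big|\ \mathbb H_L\big)\le H(U|\mathbb H_0,Y)=f(A^+)-I(U;Y|\mathbb H_0).$$
Therefore
$$I(U;Y|\mathbb H_0)\le f(A^+)-f(A)\le|A^+\setminus A|\log|\mathcal S| .$$
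Claim 3 bounds $f(A)$ in terms of this mutual information. Adding back the sites of $A^+\setminus A$, we obtain, for every $k\ge1$,
$$f(A^+)\le(k+1)\,|A^+\setminus A|\log|\mathcal S|+|A||\mathcal S|\rho^k.\tag{9}$$

Now define
$$\chi=1-\mathbb E\sum_{s}\mathbb P\big(S_0(v)=s\ \big|\ \mathbb H_L\big)^2 .$$
By translation invariance, $\chi$ does not depend on $v$. Let $V'$ be a conditionally independent copy of $V$ given $(\mathbb H_0,Y)$. This conditioning is coarser than $\mathbb H_L$. So Jensen's inequality gives $\mathbb P(V(v)\ne V'(v))\ge\chi$ for each $v\in A$. Claim 4 then gives
$$\chi\,|A|\log(1/\rho)\le2f(A^+).$$

Insert Equation (9) and divide by $|A|$. Let $|A^+|/|A|\to1$, and then let $k\to\infty$. This shows that $\chi=0$, so $S_0$ is almost surely $\mathbb H_L$-measurable. By unifilarity, so is $S_L$. Shifting time by $L$ proves the lemma. ∎

*Proof.* (Theorem 3) Given $S_0$ and $\mathbb H_0$, the future output has law $\mathbf P_{S_0}$. By Lemma 2, it follows that $\eta_t=\mathbf P_{S_t}$ almost surely.

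The map $\iota:\sigma\mapsto\mathbf P_\sigma$ is equivariant, injective on $\Sigma$ by assumption, and continuous by Claim 1. Since $\pi$ has support $\Sigma$, this map is a homeomorphism of $\Sigma$ onto $\mathcal E$.

Claim 1 now gives (H1) with $c=r$, and also (H2). Claim 2 gives (H3) with $W=T$. So $\mathcal P$ is finitely characterized.

Finally, $\theta=\kappa\circ\iota$ is an equivariant homeomorphism from $\Sigma$ to $\Sigma_h$, and $\theta S_t=S_t^h$ almost surely. By Claims 6 and 7, it is an isomorphism. ∎

**Corollary 2.** *On an amenable group, two generator ε-machines with the same output process are isomorphic by a sliding block code.*

*Proof.* Each is isomorphic to $M_h(\mathcal P)$. ∎

**Remark.** The hypothesis of the corollary is purely statistical, while its conclusion is an exact recoding of finite range. The two machines may have different local state sets and different interaction radii.

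### B. History ε-Machines are Generator ε-Machines

The converse needs no assumption on $G$.

**Theorem 4.** *If $\mathcal P$ is finitely characterized, then $M_h(\mathcal P)$ is a generator ε-machine, and it generates $\mathcal P$. Up to isomorphism, it does not depend on the choices made in its construction.*

*Proof.* By Claims 5 and 6, $M_h$ is a cellular machine and $(S^h_t,X_t)$ is a run of it. This run is invariant under $G$ and under time shifts. Hence $\pi_h$ is invariant, and the generated process is $\mathcal P$.

By Claim 6 again, the future output has law $\mathbf P_{S_0^h}$ given $\mathbb H_0$. That is, $\eta_0=\mathbf P_{\kappa(\eta_0)}$ almost surely. Both sides are continuous in $\eta_0$, so $\eta=\mathbf P_{\kappa(\eta)}$ for every $\eta\in\mathcal E$. Different configurations in $\Sigma_h$ therefore have different output laws.

If $\kappa'$ comes from another choice of $W$ and of the rule, then $\kappa'\circ\kappa^{-1}$ is an isomorphism by Claim 7. ∎

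### C. Equivalence Fails on Nonamenable Groups

**Theorem 5.** *If $G$ is nonamenable, there is a generator ε-machine with distinct emissions and uncountably many configurations whose output is i.i.d. and whose configuration is independent of the past output. In particular, the conclusions of Theorem 3 and Corollary 2 fail.*

*Proof.* Bartholdi and Kielak [15] prove that, for nonamenable $G$, there are integers $m'>m\ge1$ and an injective, equivariant, linear map $\mathbb F_2[G]^{m'}\to\mathbb F_2[G]^m$. (If their construction uses a finite extension of $\mathbb F_2$, restrict scalars.) By restricting the domain, we may take $m'=m+1$.

The transpose is a surjective linear sliding block code $(\mathbb F_2^m)^G\to(\mathbb F_2^{m+1})^G$. Apply it $m$ times, each time to the first $m$ coordinates while keeping the others. This gives a surjective linear sliding block code
$$\Phi:(\mathbb F_2^m)^G\to(\mathbb F_2^m\times\mathbb F_2^m)^G .$$
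As a continuous surjective homomorphism of compact groups, $\Phi$ carries uniform measure to uniform measure.

Let a local state be a pair $(b_1,b_2)\in\mathbb F_2^m\times\mathbb F_2^m$. Each site chooses $i\in\{1,2\}$ uniformly and emits $(i,b_i)$. The emissions are distinct. The next configuration is $\Phi(b_1+b_2)$. Let $\pi$ be uniform on $\Sigma=\mathcal S^G$.

If $(b_1,b_2)$ is uniform, then $(i,b_i)$ and $b_1+b_2$ are independent and uniform. So if $S_t$ is uniform, then $X_t$ and $S_{t+1}$ are independent and uniform. In particular, $\pi$ is invariant. By induction, $X_{-n},\dots,X_{-1},S_0$ are independent and uniform for every $n$.

The output is therefore i.i.d., and $S_0$ is independent of $\mathbb H_0$. The history machine has a single configuration, so it is not isomorphic to this generator. ∎

On the free group $\langle g_1,g_2\rangle$ one may use the Ornstein–Weiss map [16],
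$$\Phi(b)(v)=\big(b(v)+b(vg_1),\ b(v)+b(vg_2)\big).$$
The counterexample then has four local states.

## VI. Conclusion

For local unifilar machines with distinct configurations, the geometry of space decides what an observer is guaranteed to learn.

| Group | All machines synchronize from every initial condition | All generators are history machines |
|---|---|---|
| Subexponential growth, including $\mathbb Z^d$ | Yes, exponentially fast | Yes |
| Amenable, of exponential growth | No | Yes |
| Nonamenable | No | No |

Two limitations remain. We require all configurations in $\Sigma$ to be distinct, and Lemma 1 uses this through compactness. Our proofs do not cover distinctness that holds only almost everywhere. Also, the estimator in Theorem 1 searches over all trajectories in a cone, and we have not shown that the same accuracy can be reached efficiently.

## Appendix A: Locality and Separation

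Here we prove Lemma 1 and the locality properties used in Theorem 3.

**Claim 1.** *Under $\mathbf P_\sigma$, the law of $X_F$ depends only on the restriction of $\sigma$ to $\mathrm{Sh}_r(F)$. Outputs on windows with pairwise disjoint shadows at speed $r$ are independent. The map $\sigma\mapsto\mathbf P_\sigma$ is continuous.*

*Proof.* The smallest closed window containing $F$ has all its sites in $\mathrm{Sh}_r(F)$. So Equation (2) gives the first statement, and continuity follows. Windows with disjoint shadows have disjoint closures. On the union of these closures, the product in Equation (2) factors. ∎

**Claim 2.** *For a machine with distinct configurations, there are $L\ge1$ and $\rho_0\in(0,1)$ such that $\beta_T(\sigma,\sigma')\le\rho_0$ whenever $\sigma,\sigma'\in\Sigma$ and $\sigma(e)\ne\sigma'(e)$. Here $T=T(L)$ is the window in Lemma 1.*

*Proof.* The pairs in $\Sigma\times\Sigma$ that differ at $e$ form a compact set. Those whose output laws agree on $T(L)$ form a closed subset. The windows $T(L)$ increase to the whole future, so these subsets decrease and have empty intersection. Hence one of them is empty.

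For that $L$, every such pair has $\beta_T<1$. By Claim 1, $\beta_T$ takes only finitely many values. ∎

*Proof.* (Lemma 1) Greedily choose $E'\subseteq E$ with pairwise distances greater than $2a$ and with $|E'|\ge|E|/|B_{2a}|$. The windows $vT$, $v\in E'$, have disjoint shadows $vB_a$.

By the Cauchy–Schwarz inequality, passing to a marginal can only increase the Bhattacharyya coefficient. The coefficient is also multiplicative over independent factors. So Claim 1 gives
$$\beta_F(\sigma,\sigma')\le\prod_{v\in E'}\beta_{vT}(\sigma,\sigma').$$
In each factor, $\sigma'$ may be replaced by an element of $\Sigma$ that agrees with it on $vB_a$. By Claim 2, each factor is at most $\rho_0$. Take $\rho=\rho_0^{1/|B_{2a}|}$.

With distinct emissions, Claim 2 holds for $L=1$ and any $\rho_0\in(\beta_*,1)$. Then $a=0$ and $\rho=\rho_0$. ∎

## Appendix B: Two Information Inequalities

Throughout this appendix, $U$ and $Y$ are random variables with finitely many values. The law of $U$ is $\mu$, and the law of $Y$ given $U=u$ is $P_u$. The variable $V=V(U)$ takes values in $\mathcal S^A$, and $d_H$ is Hamming distance on $\mathcal S^A$. We assume that, for all $u,u'$,
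$$\sum_y\sqrt{P_u(y)P_{u'}(y)}\le\rho^{\,d_H(V(u),V(u'))}.\tag{10}$$

The first claim plays the role of Mrs. Gerber's lemma [20]. Its proof begins with a bound of Haussler and Opper [21], which we rederive.

**Claim 3.** *For every $k\ge1$, $\ H(V)\le k\,I(U;Y)+|A||\mathcal S|\rho^k$.*

*Proof.* For $b\in\mathcal S^A$, put $g_k(b)=\mathbb E\,\rho^{k\,d_H(b,V)}$. Let $Z(y)=\sum_u\mu(u)\sqrt{P_u(y)}$.

Compare the posterior of $U$ with the probability vector $\mu(u)\sqrt{P_u(y)}/Z(y)$. Gibbs' inequality gives the first step below. Jensen's inequality, conditionally on $U$, gives the second, and Equation (10) gives the third:
$$I(U;Y)\ge-\mathbb E\log\frac{Z(Y)}{\sqrt{P_U(Y)}}\ge-\mathbb E\log\sum_y\sqrt{P_U(y)}\,Z(y)\ge-\mathbb E\log g_1(V).$$

By Jensen's inequality, $g_k\ge g_1^k$. Summing one coordinate at a time gives $\sum_bg_k(b)\le(1+|\mathcal S|\rho^k)^{|A|}$. Applying Gibbs' inequality once more,
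$$H(V)\le-\mathbb E\log g_k(V)+\log\sum_bg_k(b)\le k\,I(U;Y)+|A||\mathcal S|\rho^k .\qquad∎$$

**Claim 4.** *Let $U'$ be a conditionally independent copy of $U$ given $Y$, and let $V'=V(U')$. Then*
$$\log(1/\rho)\ \mathbb E\,d_H(V,V')\le2H(U).$$

*Proof.* Put $j_u(y)=\mu(u)P_u(y)$, so that $j_u(y)\le\mathbb P(Y=y)$. Then
$$\mathbb P(U=u,U'=u')=\sum_y\frac{j_u(y)j_{u'}(y)}{\mathbb P(Y=y)}\le\sum_y\sqrt{j_u(y)j_{u'}(y)}\le\rho^{\,d_H(V(u),V(u'))}.$$
Take negative logarithms and average. This gives $\log(1/\rho)\,\mathbb E\,d_H(V,V')\le H(U,U')\le2H(U)$. ∎

## Appendix C: Well Definedness of the History Machine

In Claims 5 and 6, $\mathcal P$ is finitely characterized and the notation is that of Section III D.

**Claim 5.** *There is a local rule $\delta_h$ with $S^h_{t+1}=\delta_h(S^h_t,X_t)$ almost surely.*

*Proof.* Let $W'$ be $W$ shifted forward one time step. Put $D=\mathrm{Sh}_c(W')$ and $F=(D\times\{0\})\cup W'$. Then $\mathrm{Sh}_c(F)=D$.

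Let $y$ and $w$ denote cylinder events specifying the outputs on $D\times\{0\}$ and on $W'$, respectively. Let $C$ be a cylinder event in the outputs on $(G\setminus D)\times\{0\}$. By (H1), whenever $\eta_0(y)>0$,
$$\eta_0(w\cap y\cap C)=\eta_0(w|y)\,\eta_0(y\cap C).$$
Integrate this identity over an event in $\mathbb H_0$. Intersections of such events with the events $y\cap C$ generate $\mathbb H_1$. Hence
$$\mathbb P(w|\mathbb H_1)=\eta_0(w|y)\quad\text{almost surely on }y .$$
Thus $S^h_1(e)=\eta_1|_W$ is almost surely a fixed function of $\eta_0|_F$ and $X_0|_D$.

The map $\sigma\mapsto\kappa^{-1}(\sigma)|_F$ is continuous on the compact set $\Sigma_h$, and it has finite range by (H2). It therefore depends on only finitely many coordinates. So $S^h_1(e)$ is almost surely a function of $S_0^h$ and $X_0$ on some finite ball.

Extend this function arbitrarily to patterns of probability zero. Invariance of $\mathcal P$ gives the same rule at every site and time. ∎

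**Claim 6.** *Given $\mathbb H_t$, the symbols $X_t(v)$ are independent with laws $p_h(\cdot|S^h_t(v))$. The rule $\delta_h$ maps allowed pairs into $\Sigma_h$. Hence $(S^h_t,X_t)$ is a run of the cellular machine $M_h$.*

*Proof.* Distinct points at time $0$ have disjoint shadows, so the first statement follows from (H1) and the definition of $p_h$.

Let $(\sigma,x)$ be allowed. Since $\pi_h$ has support $\Sigma_h$, the pair $(S^h_0,X_0)$ agrees with $(\sigma,x)$ on any given finite set with positive probability. By Claim 5, $S^h_1$ agrees with $\delta_h(\sigma,x)$ on any given finite set with positive probability. The law of $S_1^h$ is $\pi_h$, so $\delta_h(\sigma,x)\in\Sigma_h$.

The last statement follows because $S^h_s$ is $\mathbb H_t$-measurable for all $s\le t$. ∎

**Claim 7.** *Let $M$ and $M'$ be cellular machines with invariant measures of supports $\Sigma$ and $\Sigma'$. Let $\theta:\Sigma\to\Sigma'$ be an equivariant homeomorphism. Suppose that $(\theta S_t,X_t)$ is the stationary run of $M'$ when $(S_t,X_t)$ is that of $M$. Then $\theta$ is an isomorphism.*

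*Proof.* Clearly $\theta$ carries $\pi$ to $\pi'$. The identities in Equation (3) hold almost surely at $(\sigma,x)=(S_0,X_0)$. Both sides of each identity are continuous. So they hold on the support of the law of $(S_0,X_0)$, which is the set of allowed pairs. ∎
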